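# The Exact Cost of Unpenalized Likelihood in Low-rank Log-linear Models for Sparse Contingency Tables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goodman's RC($K$) model is a log-linear model with an interaction of rank $K$, classically fitted by maximum likelihood. We determine the behavior of this fit in large $m_1\times m_2$ tables whose cell means are of order $\mu\to0$. Any pair of dimensions can be diverted to reproducing one count per row and one per column. This lowers the deviance by $2(m_1+m_2)\log(1/\mu)$, and we prove that no fit does better to first order. Under independence, the likelihood ratio statistic is therefore asymptotic to $2\lfloor K/2\rfloor(m_1+m_2)\log(1/\mu)$. Near the uniform table, a pair of true dimensions is lost exactly when it explains less deviance than the diversion does. For $K\ge2$, the worst-case risk exceeds that of regularized estimators by a factor $\log(1/\mu)$, and uniform consistency holds if and only if the total count is of larger order than $(m_1+m_2)\log(m_1+m_2)$. We also obtain the sharp penalty for selecting the rank.

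**Keywords:** count data, association model, likelihood ratio test, phase transition, rank selection, upper bound theorem

## 1 Introduction

Large tables of counts in which most cells are empty arise in ecology, single-cell genomics and text analysis. A standard description of such a table $Y=(y_{ij})$ takes the cells to be independent Poisson variables with means $\exp(\bar x_{ij})$, and fits the RC($K$) model of Goodman (1985),

$$x_{ij}=\alpha_i+\beta_j+\langle u_i,v_j\rangle,\qquad u_i,v_j\in\mathbb R^K. \tag{1.1}$$

This is also the Poisson case of exponential family PCA (Collins et al., 2001), with main effects added.

Robin et al. (2017) proposed to replace the maximum likelihood fit of (1.1) by a nuclear norm penalized estimator, GAMMIT. They proved a risk bound for it, but their case against the classical fit was empirical. The rank is hard to choose, the fit often fails numerically, and on their mortality table its leading dimension was taken over by rare events. This leaves a basic question open: is the likelihood itself at fault, and how much is lost by not regularizing it?

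We answer this question for sparse tables with comparable cell means. Write $\mu$ for the order of these means, $d=m_1+m_2$ and $L=\log(1/\mu)$. Each pair of dimensions can either describe the true interaction or gain $2dL$ in deviance by fitting single counts (Section 2). Our main results show that this gain is maximal and that a dimension cannot serve both purposes (Section 3). They give the limit of the likelihood ratio statistic, a sequence of sharp phase transitions for the estimator, and the exact order of its risk. The smallest penalty that selects the rank consistently follows (Section 4). No bound is imposed on the fitted parameters.

For tables of fixed size, Haberman (1981) showed that the statistic for testing independence against RC(1) behaves like the top eigenvalue of a Wishart matrix, which is of order $d$. In high dimension, existing guarantees concern penalized estimators (Cao and Xie, 2016; Robin et al., 2017), likelihoods restricted to compact sets (Wang, 2022; Chen and Li, 2022), or gradient descent from a good starting point (Huang and Gu, 2026). The closest work is Chen and Li (2022). Under a compactness constraint, they show that superfluous dimensions lower the deviance by $O(d)$ and that the fit is rate optimal. Both conclusions fail for the classical estimator in sparse tables. Nonexistence of the estimator and departures from Wilks' theorem have been analyzed for concave likelihoods by Fienberg and Rinaldo (2012) and Sur et al. (2019).

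The proofs borrow several ideas. Our construction is related to the polynomial interpolation showing that sparse matrices have small sign rank (Alon et al., 1985; Chanpuriya et al., 2020), although there the rank grows with the row totals. The factor $\lfloor K/2\rfloor$ comes from the upper bound theorem for polytopes (McMullen, 1970), through the sampling method of Clarkson and Shor (1989). Neighborly polytopes also appear in the study of softmax embeddings by Zucchet et al. (2026). Unbounded parameters are controlled by repeated use of maximum-volume bases, also called barycentric spanners (Awerbuch and Kleinberg, 2008).

## 2 Method

Let $\mathcal T$ be the operator that centers the rows and columns of a matrix. The matrices of the form (1.1) make up the set $\mathcal M_K=\{X:\operatorname{rk}\mathcal T(X)\le K\}$. The $y_{ij}$ are independent Poisson variables with means $\bar\mu_{ij}=\exp(\bar x_{ij})$. For a set $A$ of cells we write $Y(A)=\sum_Ay_{ij}$, and $\{Z>t\}$ denotes the set of cells where $z_{ij}>t$.

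With $Z=X-\bar X$, the log-likelihood ratio and its supremum are

$$\ell(X)=\sum_{i,j}\big\{y_{ij}z_{ij}-\bar\mu_{ij}(e^{z_{ij}}-1)\big\},\qquad \ell_K=\sup_{X\in\mathcal M_K}\ell(X).$$

The supremum need not be attained. We therefore call *maximum likelihood estimator* any estimator $\hat X_K\in\mathcal M_K$ with $\ell(\hat X_K)\ge\ell_K-d$. This condition does not involve $\bar X$. Errors are measured by the Hellinger loss

$$H(X)=4\sum_{i,j}\big(e^{x_{ij}/2}-e^{\bar x_{ij}/2}\big)^2,$$

which is equivalent to $\sum\bar\mu_{ij}z_{ij}^2$ when $Z$ is small. The ranks $K$ and $\bar K$ are fixed throughout.

**H 1.** *$\bar X\in\mathcal M_{\bar K}$, and $|\bar x_{ij}-\log\mu|\le\gamma$ for all $i,j$, where $0<\mu\le1$ and $\gamma>0$ is a constant.*

We set $L=2\vee\log(1/\mu)$ and $N=\mu m_1m_2$, which is the order of the total count.

**H 2.** *As $d\to\infty$, $m_1\asymp m_2$, $\mu\to0$ and $\mu d\to\infty$.*

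Under H 2 most cells are empty, while the expected row and column totals diverge, possibly very slowly.

**H 3.** *$\mathcal T(\bar X)_{ij}=\theta\sum_{l\le\bar K}\sigma_l\,\xi_{il}\zeta_{jl}$, with $\theta>0$ and fixed $\sigma_1\ge\dots\ge\sigma_{\bar K}>0$. The scores $\xi_{\cdot l}$ are uniformly bounded, and are centered and orthonormal under the uniform distribution on rows. The same holds for the $\zeta_{\cdot l}$ on columns.*

The following observation, valid for every table, shows how the model overfits.

**Proposition 1.** *Let $X\in\mathcal M_K$. In each column where $Y$ is not empty, replace the entries of $\exp(X)$ by the observed counts, down to and including the first nonzero count. The result is a limit of mean matrices of the RC($K+2$) model.*

*Proof.* Let $\tau_j$ be the row of that count and $g_j=\log y_{\tau_jj}-x_{\tau_jj}$. For an empty column take $\tau_j=g_j=0$. Add to $X$ the matrix with entries $(1+g_j)M^{\tau_j-i}-M^{2(\tau_j-i)}$, whose rank is at most two. As $M\to\infty$, these entries tend to $-\infty$, $g_j$ or $0$ according as $i<\tau_j$, $i=\tau_j$ or $i>\tau_j$. □

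Each count fitted in this way adds about $L$ to the log-likelihood. Lemma B.1 shows that the same two dimensions can also treat all the rows.

## 3 Statistical guarantees

We begin with finite-sample bounds. Constants $c,C$ depend only on the ranks and on the constants in the assumptions.

**Theorem 3.1.** *Assume H 1 and $K\ge\bar K$. The following hold with probability at least $1-1/d$.*

*(i) $H(\hat X_K)\le CdL$.*

*(ii) If the likelihood is maximized over $\mathcal M_K$ subject to $x_{ij}\le\log\mu+\tau$, where $\tau\ge\gamma$, the loss is at most $Cd(1+\tau)$.*

*(iii) If $K=1$, $m_1\asymp m_2$ and $\mu d\ge1$, then $H(\hat X_1)\le Cd\,(1+L/\sqrt{\mu d})$.*

*Proof.* See Appendix A. □

Estimating the main effects alone already costs order $d$. A cap on the fitted means thus gives the optimal rate, and so does the unconstrained RC(1) fit once $\mu d\ge L^2$. The next two theorems show that the factor $L$ is real for $K\ge2$. All limits are in probability.

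**Theorem 3.2.** *Assume H 1–H 3 with $\theta=1$. If $\bar K\ge1$, assume also that $N/(dL)\to\infty$. Then for every $K\ge\bar K$,*

$$\frac{\ell_K}{dL}\longrightarrow\Big\lfloor\frac{K-\bar K}2\Big\rfloor, \tag{3.1}$$

*while $\ell_K/(dL)\to-\infty$ for $K<\bar K$.*

*Proof.* See Appendix B. □

In particular, under independence the likelihood ratio statistic against RC($K$) is $(2\lfloor K/2\rfloor+o_P(1))\,dL$, although the two models differ by only about $Kd$ parameters.

When the interaction is weak, its dimensions compete with the single counts.

**Theorem 3.3.** *Assume H 2 and H 3, with $\bar x_{ij}=\log\mu+\mathcal T(\bar X)_{ij}$, $\theta\to0$ and $N\theta^2/(dL)\to\lambda\in[0,\infty)$. Put $\lambda_l=\lambda\sigma_l^2$, with $\sigma_l=0$ for $l>\bar K$. For any $K\ge0$, define*

$$F(q)=2q+\sum_{l\le K-2q}\lambda_l,\qquad q=0,\dots,\lfloor K/2\rfloor.$$

*(i) The likelihood ratio statistic satisfies $2(\ell_K-\ell_0)/(dL)\to\max_qF(q)$.*

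*(ii) If $F$ has a unique maximizer $q^*$, then for every $a\in(0,1)$,*

$$\frac{H(\hat X_K)}{dL}\longrightarrow\sum_{l>K-2q^*}\lambda_l,\qquad \frac{Y(\hat X_K-\bar X>aL)}{d}\longrightarrow q^*. \tag{3.2}$$

*(iii) If $\lambda=0$, then $H(\hat X_K)/(N\theta^2)\ge\sum_{l>K\bmod2}\sigma_l^2-o_P(1)$.*

*Proof.* See Appendix C. □

Here $\lambda_ldL$ is the deviance explained by the $l$th true dimension. By (3.2), the estimator suffers exactly the loss of keeping only the first $K-2q^*$ dimensions. It also overestimates the means at about $q^*d$ observed counts by a factor of at least $\mu^{-a}$.

Since $F(q+1)-F(q)=2-\lambda_{K-2q-1}-\lambda_{K-2q}$, dimensions are lost in pairs, weakest first, as long as the pair has total strength below 2. For $K=\bar K=2$ the transition is all or nothing:

$$\frac{H(\hat X_2)}{H(\hat X_0)}\longrightarrow\begin{cases}1&\text{if }0<\lambda_1+\lambda_2<2,\\0&\text{if }\lambda_1+\lambda_2>2.\end{cases}$$

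Below the threshold, fitting the correct model is no better than assuming independence. Yet the problem is easy there, since the capped estimator has loss $O(d)=o(H(\hat X_0))$.

The same is true of suitably tuned GAMMIT when $\mu d\ge\log^3d$. After truncating the counts at $\log d$, the bounds of Bandeira and van Handel (2016) give $\|Y-\mathbb EY\|_{\rm op}^2=O_P(\mu d)$. Theorem 3.1 of Robin et al. (2017) then gives a loss of $O_P(d)$.

**Corollary 3.4.** *Assume H 2 and $K\ge2$. Let $\mathcal R_K$ be the supremum of $\mathbb E[1\wedge H(\hat X_K)/N]$ over all $\bar X$ satisfying H 1 with $\bar K=K$. Then*

$$\mathcal R_K\asymp1\wedge\frac{d\log(1/\mu)}N.$$

*In particular, $\mathcal R_K\to0$ if and only if $N/(d\log d)\to\infty$.*

*Proof.* See Appendix D. □

By contrast, the capped estimator is uniformly consistent whenever $N/d\to\infty$.

## 4 Choice of K

Consider the penalized deviance criterion

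$$\hat K\in\operatorname*{argmin}_{0\le K\le K_{\max}}\{-2\ell_K+a_d\,KdL\},$$

where $K_{\max}\ge\bar K+2$ is fixed and $a_d\to a\in[0,\infty)$.

**Corollary 4.1.** *Under the assumptions of Theorem 3.2, $\mathbb P(\hat K=\bar K)\to1$ if $a>1$, and $\mathbb P(\hat K>\bar K)\to1$ if $a<1$.*

*Proof.* Subtract the value of the criterion at $\bar K$ and divide by $dL$. The limit is $+\infty$ for $K<\bar K$, and $a(K-\bar K)-2\lfloor(K-\bar K)/2\rfloor$ otherwise. If $a>1$, this is positive for all $K>\bar K$. If $a<1$, it is negative at $K=\bar K+2$. □

The minimal penalty, in the spirit of Birgé and Massart (2007), is thus $\log(1/\mu)$ per parameter. It can be computed from the data, because $\log(m_1m_2/\sum y_{ij})/L\to1$. Akaike's criterion corresponds to $a=0$, so it overestimates the rank with probability tending to one.

## 5 Discussion

In sparse tables, the tendency of the RC($K$) fit to concentrate on rare events is a property of the likelihood, and better optimization cannot remove it. Regularization improves the order of the risk, and a one-sided cap is enough. Parts (i) and (ii) of Theorem 3.1 use only a bound on the rank, so they also cover the model of Robin et al. (2017) with a fixed number of covariates.

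The results concern global near-maximizers, and a local algorithm may stop at a better behaved point. They are first-order statements in $L$, which grows slowly. They also assume comparable cell means, and Theorem 3.3 assumes constant main effects. With unequal margins, a fit might divert dimensions in light rows while keeping them in heavy ones. The phase diagram in that case remains open.

## A Proof of Theorem 3.1

Let $r=K+\bar K+2$. For $X\in\mathcal M_K$, both $Z=X-\bar X$ and $W=(x_{ij}-\log\mu)$ have rank at most $r$, and $|z_{ij}-w_{ij}|\le\gamma$.

We use Warren's bound (Warren, 1968; Matoušek, 2002, Section 6.2): $n\ge p$ polynomials of degree at most $D$ in $p$ variables have at most $(CDn/p)^p$ sign patterns. Consequently, a class of sets with $p$ real parameters has VC dimension $O(p)$ if membership of each point is decided by the signs of boundedly many polynomials of bounded degree.

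The first lemma places the large entries of a low-rank matrix in a staircase.

**Lemma A.1.** *If $\operatorname{rk}Z\le r$, its rows and columns can be ordered so that $z^*_{ij}=\max_{i'\ge i,\,j'\ge j}|z_{i'j'}|$ satisfies*

$$\#\{Z^*>t\}\le r^2\,\#\{|Z|>t/r^2\}\qquad\text{for all }t\ge0.$$

*In particular, $|z_{ij}|>t$ implies $ij\le r^2\#\{|Z|>t/r^2\}$.*

*Proof.* Choose among the rows a basis of their span with maximal volume, or any one row if they all vanish. By Cramer's rule, every row is a combination of the chosen ones with coefficients in $[-1,1]$. Remove the chosen rows and repeat. This splits the rows into successive layers $R_1,R_2,\dots$ of size at most $r$. Split the columns likewise into $C_1,C_2,\dots$.

If $a'\ge a$ and $b'\ge b$, then $\max_{R_{a'}\times C_{b'}}|Z|\le r^2\max_{R_a\times C_b}|Z|$. Hence every block $R_a\times C_b$ meeting $\{Z^*>t\}$ also meets $\{|Z|>t/r^2\}$. Each block has at most $r^2$ cells. □

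Define $Q(Z)=\mu\sum(z_{ij}^2\wedge1)$ and $\kappa(k)=k\log(ed/k)$. On $[0,d]$, the function $\kappa$ is increasing and $\kappa(k)\le2\sqrt{kd}$. Let $\phi(x)=(-1)\vee(x\wedge1)$.

**Lemma A.2.** *Under H 1, with probability at least $1-1/d$, the following hold for all $1\le k\le d$.*

*(i) Suppose $\operatorname{rk}Z\le r$ and $Z$ vanishes outside a set $I\times J$ with $|I|+|J|\le k$. Then for $g=\phi$ and for $g=\mathbb 1_{(1,\infty)}$,*

$$\Big|\sum(y_{ij}-\bar\mu_{ij})\,g(z_{ij})\Big|\le C\Big(\sqrt{\kappa(k)Q(Z)}+\kappa(k)\Big).$$

*(ii) Any $k$ rows, or any $k$ columns, have total count at most $C(\mu dk+\kappa(k))$.*

*Proof.* We first build a small family of envelopes. Order $I$ and $J$ by Lemma A.1, and give the row or column in position $i$ the label $\lfloor\log_2i\rfloor$. On cells with labels $(a,b)$, let $G$ equal $z^*_{2^a,2^b}\wedge1$ rounded up to a multiple of $1/k$. Let $G=0$ outside $I\times J$. Then $|g(Z)|\le G\le1$.

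A cell $(i,j)$ with labels $(a,b)$ satisfies $z^*_{2^a,2^b}\le z^*_{\lceil i/2\rceil,\lceil j/2\rceil}$. Integrating Lemma A.1 over $t$ and using $\mu\le1$, we get

$$v_G:=\sum\bar\mu_{ij}G_{ij}^2\le C(Q(Z)+1).$$

There are at most $e^{\kappa(k)}$ choices of $(I,J)$. There are at most $8^k$ labelings, since a labeling is a chain of subsets of geometrically decreasing sizes. There are at most $(k+1)^{(1+\log_2k)^2}\le C^k$ arrays of values. In total there are at most $e^{C\kappa(k)}$ triples $(I,J,G)$.

Fix a triple, and consider the functions $g(Z)$ with $Z$ of rank at most $r$, supported on $I\times J$, and $|g(Z)|\le G$. Such a $Z$ is a quadratic function of $rk$ parameters and $g$ is monotone, so the class is VC-subgraph of index $O(k)$. Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996) bound the expected supremum of the sum in (i) by $C\sqrt{kv_G}$. By Talagrand's inequality (Bousquet, 2002), the supremum is at most $C(\sqrt{kv_G}+\sqrt{uv_G}+u)$ with probability at least $1-e^{-u}$.

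These results are stated for i.i.d. samples. They apply here because $Y$ is the limit in total variation of the counts of $n$ i.i.d. draws, each falling in cell $(i,j)$ with probability $\bar\mu_{ij}/n$ and otherwise at an extra point where all functions vanish.

Take $u$ to be a large multiple of $\kappa(k)\ge\log(ed)$, and sum over triples and over $k$. This proves (i). Part (ii) follows from the Poisson bound $\mathbb P\{Y(A)\ge2\mathbb EY(A)+u\}\le e^{-u}$ and a similar union bound. □

From now on we work on this event. For $T\ge2$, define

$$\psi_T(x)=e^x-1-(x\vee-T),\qquad\Psi_T=\sum\bar\mu_{ij}\psi_T(z_{ij}).$$

The function $\psi_T$ increases with $T$ and satisfies

$$\psi_T(x)\ge(e^{x/2}-1)^2,\qquad\psi_T(x)\ge c\min(x^2,|x|,T),\qquad\psi_T(x)\ge ce^x\ \ (x\ge1). \tag{A.1}$$

In particular $H(X)\le4\Psi_2$, $Q(Z)\le C\Psi_2$ and $Q(Z/T)\le C\Psi_T/T$.

**Lemma A.3.** *For all $X\in\mathcal M_K$ and $2\le T\le L$,*

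$$\begin{aligned}\ell(X)+\sum y_{ij}(-z_{ij}-T)_+\le{}&-\Psi_T+C\big(\sqrt{dT\Psi_T}+dT\big)\\&+\int_T^LY(Z>t)\,dt+C\big(\sqrt{d\Psi_2}+d\big)\log(e+\Psi_2/d).\end{aligned} \tag{A.2}$$

*If $\max z_{ij}\le T$, the inequality holds for any $T\ge2$ without its second line.*

*Proof.* The left side equals $\sum(y_{ij}-\bar\mu_{ij})(z_{ij}\vee-T)-\Psi_T$, and

$$z\vee-T=T\phi(z/T)+\int_T^\infty\mathbb 1\{z>t\}\,dt.$$

Lemma A.2, applied to $Z/T$ with $k=d$, bounds the contribution of $T\phi(z/T)$. The levels $t\in[T,L]$ give at most the integral in (A.2).

For $t\ge L$, (A.1) gives $\#\{Z>t\}\le C\Psi_2e^{-t}/\mu\le C\Psi_2e^{L-t}$. So this set meets at most $d\epsilon_t$ rows and columns, where $\epsilon_t=1\wedge(C\Psi_2e^{L-t}/d)$. Apply Lemma A.2 to the restriction of $Z/t$ to those rows and columns. Level $t$ then contributes at most $C(\sqrt{d\Psi_2}+d)\epsilon_t^{1/4}$. Finally, $\int_L^\infty\epsilon_t^{1/4}dt\le C\log(e+\Psi_2/d)$. □

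Taking $T=L$ and absorbing terms into $\Psi_L$, we obtain for all $X\in\mathcal M_K$

$$\ell(X)+\tfrac12\Psi_L+\sum y_{ij}(-z_{ij}-L)_+\le CdL. \tag{A.3}$$

Since $\ell(\hat X_K)\ge-d$, this proves part (i) of the theorem. Part (ii) follows from the last statement of Lemma A.3 with $T=\tau+\gamma+2$.

For part (iii), call a set $E$ of cells *nested* if its row sections form a chain under inclusion. We claim that every nested set satisfies

$$Y(E)\le C\big(x+d^{3/4}x^{1/4}\big),\qquad x=\mu|E|. \tag{A.4}$$

After reordering, $E=\{j\le n_i\}$ with $n_1\ge n_2\ge\cdots$. This is the set where the rank-one matrix $(M^{n_i+1/2-j})$ exceeds 1, and the value of $Q$ at that matrix tends to $x$ as $M\to\infty$. Lemma A.2(i) thus gives (A.4) when $x\ge d$.

If $x<d$, let $k=\sqrt{dx}$. The same argument bounds the count in $E\cap\{i,j\le k\}$ by $C(x+\sqrt{kd})$. Since $ij\le|E|$ on $E$, the rest of $E$ lies in the first $|E|/k=k/(\mu d)\le k$ rows or columns. By Lemma A.2(ii), these carry at most $C\sqrt{kd}$ counts. This proves (A.4).

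Now let $X=\hat X_1$, so that $\Psi_L\le CdL$. Fix a large constant $T\ge12(\gamma\vee1)$. By part (i) we may assume $L>T$. Choose a row $i_0$ and a column $j_0$ along which the sums of $\psi_L(z_{ij})$ are at most $CL/\mu$. For $t\in[T,L]$, put

$$I_t=\{i:|w_{ij_0}|>t/4\},\qquad J_t=\{j:|w_{i_0j}|>t/4\},\qquad k_t=|I_t|+|J_t|.$$

By (A.1), $\int_T^Lk_t\,dt\le CL/\mu$.

The cells of $\{Z>t\}$ with $j\notin J_t$ belong to $\{j\notin J_t,\ w_{ij}-w_{i_0j}>2t/3\}$, which is contained in $\{Z>t/3\}$. Since $w_{ij}-w_{i_0j}=\alpha_i-\alpha_{i_0}+(u_i-u_{i_0})v_j$, this set is a union of two nested sets, according to the sign of $u_i-u_{i_0}$. Each has $x\le C\Psi_2e^{-t/3}$. The cells with $i\notin I_t$ are treated in the same way.

By Lemma A.2, the part of $\{Z>t\}$ in $I_t\times J_t$ carries at most $C(\Psi_2e^{-t}+k_t\sqrt{\mu d}+\sqrt{k_td})$ counts. Integrating and using the Cauchy–Schwarz inequality,

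$$\int_T^LY(Z>t)\,dt\le C\big(e^{-T/3}\Psi_2+d^{3/4}\Psi_2^{1/4}+dL/\sqrt{\mu d}\big),$$

with $C$ independent of $T$. Inserting this in (A.2) with $T$ large proves (iii). □

## B Proof of Theorem 3.2

We write w.h.p. for "with probability tending to one". The lower bound comes from a two-sided version of Proposition 1.

**Lemma B.1.** *Assume H 1 and H 2, and fix $k,q\ge0$. If $X_0\in\mathcal M_k$ has all entries at most $\log\mu+\gamma$, then $\ell_{k+2q}\ge\ell(X_0)+(q-o_P(1))\,dL$.*

*Proof.* Fix $\omega\ge1$ and let $s=\lceil\omega/\mu\rceil=o(d)$. Take disjoint lists $S_1,\dots,S_q$ of $s$ rows each. Each column is empty on all these rows with probability at least $e^{-Cq\omega}$, independently of the others. So w.h.p. we can choose disjoint lists $S'_1,\dots,S'_q$ of $s$ such columns, looking only at these rows. Call all other rows and columns ordinary.

Fix $b\le q$ and assign exponents $n_i$ to rows and $n'_j$ to columns as follows.

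- The $a$th member of $S_b$ or of $S'_b$ has exponent $s+1-a$.
- An ordinary column has exponent $\tau-s-1$, where $\tau$ is the position of its first nonzero count along $S_b$, or $\tau=0$ if there is none.
- An ordinary row is treated likewise along $S'_b$.

Let $D_b$ have entries $L\{2M^{n_i+n'_j}-M^{2(n_i+n'_j)}\}$, and let it vanish on the rows and columns of the other lists. Its rank is at most two. As $M\to\infty$, its entries tend to $0$, $L$ or $-\infty$ according as $n_i+n'_j$ is negative, zero or positive.

The limit $-\infty$ occurs only at empty cells, and the limit $L$ occurs exactly at the first nonzero counts used above. For different $b$ the limits have disjoint supports. Each cell with limit $L$ raises the log-likelihood by at least $L-e^\gamma$, and no cell lowers it.

The ordinary rows are independent of the choice of the lists. By the law of large numbers, each $b$ therefore yields at least $(1-e^{-c\omega}-o_P(1))d$ cells with limit $L$. Since $X_0+\sum_bD_b\in\mathcal M_{k+2q}$ and $\omega$ is arbitrary, the lemma follows. □

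The upper bound needs two geometric lemmas.

**Lemma B.2.** *Let $g_1,\dots,g_s$ be affine functions on $\mathbb R^k$, let $q=\lfloor k/2\rfloor$, and put $A(v)=\{i:g_i(v)>0\}$. The proportion of tuples in $\{1,\dots,s\}^{q+1}$ that are contained in some $A(v)$ with $|A(v)|\le\varepsilon s$ is at most $C_k\varepsilon$.*

*Proof.* We use the following theorem of Clarkson and Shor (1989). Among $n$ points in $\mathbb R^k$, at most $C_{k,j}\,n^{\lfloor k/2\rfloor}$ subsets of size $j$ can be strictly separated from the remaining points by a hyperplane. General position is not needed, because strict separation survives small perturbations.

We may assume that $k\ge1$, that $\varepsilon\le1/(2q+2)$, and that some $v_0$ has $|A(v_0)|\le\varepsilon s$. Choose a representative $v$ for each set $A(v)$ of size at most $\varepsilon s$, with $v_0$ among them. Subtracting a small constant from the $g_i$ leaves these sets unchanged and ensures that no $g_i$ vanishes at a representative. For $i\notin A(v_0)$ put $a_i=\nabla g_i/|g_i(v_0)|$. Then $i\in A(v)$ if and only if $\langle a_i,v-v_0\rangle>1$.

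The tuples meeting $A(v_0)$ have proportion at most $(q+1)\varepsilon$. Let $\pi$ be the proportion of the other tuples counted in the lemma. Draw $n=\lceil1/\varepsilon\rceil$ indices independently and uniformly. With probability at least $\pi(1-\varepsilon)^n\ge\pi/8$, a given set of $q+1$ draws forms such a tuple and no other draw falls in its set $A(v)$. Its points $a_i$ are then strictly separated from the other drawn points. Hence $\binom n{q+1}\pi\le Cn^q$, which gives $\pi\le C\varepsilon$. □

A *flat* is an affine subspace.

**Lemma B.3.** *Given $R,\epsilon>0$, there is $\rho>0$ with the following property. Let $1\le k\le K$, and let $P$ be a convex subset of the ball $B(0,R)\subset\mathbb R^K$ that does not lie within distance $\epsilon$ of any $(k-1)$-flat. Then the projection of $P$ on some $k$ coordinates has nonempty interior and contains a point of $\rho\mathbb Z^k$.*

*Proof.* Choose $k+1$ points of $P$, each at distance more than $\epsilon$ from the affine span of the preceding ones. Their simplex has $k$-volume at least $\epsilon^k/k!$. By the Cauchy–Binet formula, one of its coordinate projections has volume at least $2^{-K/2}\epsilon^k/k!$. This projected simplex has diameter at most $2R$, so its inradius is bounded below in terms of $K$, $R$ and $\epsilon$. □

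The next proposition is the central step. It says that the dimensions used to approximate the true interaction are unavailable for fitting single counts. For $0\le k\le K$, put

$$q_k=\lfloor(K-k)/2\rfloor,\qquad\Delta_k=\sum_{l>k}\sigma_l^2.$$

**Proposition B.4.** *Assume H 1–H 3. Fix $B\ge1$ and a sufficiently small $\eta>0$. There is $c_0\in(0,1]$, equal to 1 if $\max|\bar x_{ij}-\log\mu|\to0$, such that for every fixed $\delta\in(0,\eta^4]$ and $B'\ge1$ the following holds w.h.p. For every $X\in\mathcal M_K$ with*

$$\ell(X)\ge-BdL,\qquad\#\{|W|>B'\theta\}\le\delta^2m_1m_2/r^2, \tag{B.1}$$

*there are a probability vector $(\pi_0,\dots,\pi_K)$ and a set $\Omega$ of cells, on which $|w_{ij}|\le r^2B'\theta$, such that*

$$Y(Z>\eta L)\le d\Big(\sum_k\pi_kq_k+C\sqrt\eta\Big), \tag{B.2}$$

$$\sum_\Omega z_{ij}^2\ge\theta^2m_1m_2\Big(c_0^2(1-C\eta)\sum_k\pi_k\Delta_k-C\delta\Big). \tag{B.3}$$

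*Under the first condition of (B.1) alone, (B.2) holds with $\pi_0=1$. Here $C$ may depend on $B$, but not on $\eta$, $\delta$ or $B'$.*

*Proof.* Let $T=\eta L$, and call a count lying in $\{Z>T\}$ a *spike*. All $o(\cdot)$ terms below are uniform in $X$.

*Step 1: location of the spikes.* By (A.3) and (A.1), for large $d$,

$$\#\Big\{|W|>\frac T{10r^2}\Big\}\le\frac{Cd}{\eta\mu},\qquad\mu\,\#\Big\{W>\frac T{10}\Big\}=o(d),\qquad Y\Big(W<-\frac{3L}\delta\Big)\le C\delta d. \tag{B.4}$$

Order the rows and columns by applying Lemma A.1 to $W$. Call a row *inner* if $i>\delta m_1$, and a column *inner* if $j>\delta m_2$. By (B.1), (B.4) and $\mu d\to\infty$, every cell whose row and column are inner satisfies both $|w_{ij}|\le r^2B'\theta$ and $|w_{ij}|\le T/10$.

Let $\omega=C\eta^{-5}$ and $s=\lceil\omega/\mu\rceil=o(d)$, and let $S$ be the set of the first $s$ rows. By Lemma A.1 and (B.4), every spike in a column $j>\eta^4m_2$ lies in a row of $S$.

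Let $y_j\in\mathbb N^S$ be column $j$ of $Y$ restricted to $S$, and let $|y_j|$ be its total. Lemma A.2(ii) gives $\sum_j|y_j|\le C\omega d$. Hence at most $\eta^4d$ columns have $|y_j|>h:=C\omega\eta^{-4}$.

*Step 2: a convex set of parameters for each data vector.* Write $X$ as in (1.1), and let $i_0,j_0$ be the last row and column. Define

$$f_i(v)=\{\alpha_i-\alpha_{i_0}+\langle u_i-u_{i_0},v\rangle\}/T,\qquad A(v)=\{i\in S:f_i(v)>1/5\}.$$

For an inner column, $|f_i(v_j)-w_{ij}/T|\le1/10$. In particular, its spikes satisfy $f_i(v_j)>4/5$.

Let $U$ be the matrix with rows $(u_i-u_{i_0})^\top/(\theta\sqrt{m_1})$, for inner $i$, and put $p(v)=(U^\top U)^{1/2}(v-v_{j_0})$. Write $U=O(U^\top U)^{1/2}$ with $\|O\|_{\rm op}\le1$. For inner $i$,

$$w_{ij}=w_{i_0j}+w_{ij_0}-w_{i_0j_0}+\theta\sqrt{m_1}\,\big(Op(v_j)\big)_i. \tag{B.5}$$

Thus $p(v_j)$ describes column $j$ on the inner rows. For inner columns, $\|p(v_j)\|=\|U(v_j-v_{j_0})\|\le R:=4r^2B'$.

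Let $\varepsilon>0$ be a constant chosen in Step 3. The sets $A(v)$ have VC dimension at most $K+1$. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), a uniform sample $S_0$ from $S$ of size $n_0=n_0(K,\varepsilon)$ meets every $A(v)$ of size greater than $\varepsilon s$, with probability at least $3/4$. The expected number of inner columns for which $S_0$ meets $A(v_j)$ is at most $(n_0/s)\#\{W>T/10\}=o(d)$.

We can therefore fix $S_0$ so that the polyhedron $\mathcal C=\{v:f_i(v)\le1/5\text{ for all }i\in S_0\}$ contains $v_j$ for all but $o(d)$ inner columns, and

$$|A(v)|\le\varepsilon s\qquad\text{for all }v\in\mathcal C. \tag{B.6}$$

For $y\in\mathbb N^S$, define the convex set

$$V(y)=\big\{v\in\mathcal C:\ \|p(v)\|\le R,\ \ f_i(v)\ge-4/(\delta\eta)\text{ whenever }y(i)>0\big\}.$$

By the last bound of (B.4), all but $C\delta d$ columns are inner and satisfy $v_j\in V(y_j)$.

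*Step 3: the dimension of $p(V(y))$ limits the number of spikes.* By compactness, there is a finite list of flats of $\mathbb R^K$ with this property: the part of any flat inside $B(0,R+1)$ lies within $\delta$ of a listed flat of the same dimension. Sort the list by increasing dimension. Let $E(y)$ be the first listed flat such that $p(V(y))$ lies within $2\delta$ of it. If $\dim E(y)=k\ge1$, then $p(V(y))$ does not lie within $\delta$ of any $(k-1)$-flat.

Put $\chi=\delta\eta/10$, and take $\rho$ from Lemma B.3 with $\epsilon=\chi\delta$. A *grid flat* is a set $\Gamma=\{v:p_\Lambda(v)=g\}$, where $\Lambda$ is a set of coordinates for which $p_\Lambda$ is onto, and $g\in(\rho\mathbb Z\cap[-R,R])^\Lambda$. Its dimension is $K-|\Lambda|$. The number of grid flats is bounded by a constant $n_1$ that does not depend on $\varepsilon$.

Call $y$ *rare* if there are a grid flat $\Gamma$ and a point $v\in\Gamma\cap\mathcal C$ with

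$$\sum_{i\in A(v)}y(i)>\lfloor\dim\Gamma/2\rfloor.$$

Suppose that column $j$ is inner, that $v_j\in V(y_j)$, and that $y_j$ is not rare. We claim that it has at most $q_k$ spikes in $S$, where $k=\dim E(y_j)$.

Consider $V'=(1-\chi)v_j+\chi V(y_j)$, a subset of $V(y_j)$. By Lemma B.3 applied to $p(V')$, this set contains a point $v$ of a grid flat of dimension $K-k$. For $k=0$ this is trivial. In the row $i$ of any spike,

$$f_i(v)\ge\tfrac45(1-\chi)-4\chi/(\delta\eta)>\tfrac15.$$

So all these spikes lie in $A(v)$, and the claim follows because $y_j$ is not rare.

We now choose $\varepsilon$. Regard $S$, the $f_i$, $\mathcal C$ and $p$ as deterministic and satisfying (B.6). The vector $y_j$ is a Poisson process on $S$ with intensities at most $C\omega/s$. Apply Lemma B.2 to the functions $f_i-1/5$ on each grid flat, and compute the expected number of the relevant tuples of counts. This gives $\mathbb P(y_j\text{ is rare})\le Cn_1\omega^{K+1}\varepsilon$. We take $\varepsilon$ small enough that this is at most $\delta$.

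*Step 4: a uniform law of large numbers.* The objects above depend on the data, so we need uniformity over them. Fix $S$. The coefficients of the $f_i$ for $i\in S$, of the $n_0$ functions defining $\mathcal C$, and of $p$ form $O(s)$ real parameters.

For a given $y$ with $|y|\le h$, the statements "$E(y)=E$" and "$y$ is rare" involve at most $h$ of the $f_i$, besides $\mathcal C$ and $p$. They are first-order formulas in the parameters, of length bounded independently of $d$. By Tarski–Seidenberg quantifier elimination, each is decided by boundedly many polynomials of bounded degree. By Warren's bound, the corresponding classes of sets $\mathcal A\subset\{y:|y|\le h\}$ have VC dimension $O(s)=o(d)$.

The $y_j$ are independent. For bounded deterministic weights $c_j$, symmetrization and Sauer's lemma show that

$$\sup_{\mathcal A}\Big|\sum_jc_j\big(\mathbb 1\{y_j\in\mathcal A\}-\mathbb P(y_j\in\mathcal A)\big)\Big| \tag{B.7}$$

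has expectation $o(d)$. By the bounded differences inequality, it exceeds its expectation by $xd$ with probability at most $e^{-cx^2d}$. There are only $\binom{m_1}s=e^{o(d)}$ choices of $S$. Hence (B.7) is $o_P(d)$ uniformly in $S$.

Let $J_E^+=\{j:|y_j|\le h,\ E(y_j)=E\}$. Let $J_E$ consist of those $j\in J_E^+$ that satisfy the three hypotheses of the claim in Step 3. By Steps 2 and 3 and (B.7),

$$\sum_E|J_E^+\setminus J_E|\le C\delta d. \tag{B.8}$$

We next show that the classes $J_E$ do not sort the columns by their true scores. On $\{|y|\le h\}$, the ratio between the laws of any two $y_j$ is at least $c_0=\exp(-2e^\gamma\omega-2\gamma h)$. This constant does not depend on $\delta$ or $B'$. If $\max|\bar x_{ij}-\log\mu|\to0$, the laws are within $o(1)$ in total variation, and we take $c_0=1$ instead. In both cases $\mathbb P(y_j\in\mathcal A)$ is at least $c_0$ times its average over $j$, minus $o(1)$.

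Put $\tilde\zeta_j=(1,\zeta_{j1},\dots,\zeta_{j\bar K})^\top$. By H 3, $\sum_j\tilde\zeta_j\tilde\zeta_j^\top=m_2I$. Applying (B.7) with the entries of $\tilde\zeta_j\tilde\zeta_j^\top$ as weights gives

$$\sum_{j\in J_E^+}\tilde\zeta_j\tilde\zeta_j^\top\succeq\big(c_0|J_E^+|-o_P(d)\big)I.$$

Let $b_E$ be the smallest eigenvalue of $m_2^{-1}\sum_{j\in J_E}\tilde\zeta_j\tilde\zeta_j^\top$. The scores are bounded, so (B.8) yields

$$\sum_E\big(c_0|J_E|/m_2-b_E\big)_+\le C\delta. \tag{B.9}$$

*Step 5: conclusion.* Repeat the construction with rows and columns exchanged. This gives classes of rows $I_D$, indexed by flats $D$, and numbers $a_D$ satisfying the analogue of (B.9). Let $\Omega$ be the union of the blocks $I_D\times J_E$, so that $|\Omega|\ge(1-C\eta)m_1m_2$. Let $\pi_k$ be the fraction of $\Omega$ lying in blocks with $\dim D\wedge\dim E=k$.

Since $q_k$ is nonincreasing in $k$, the columns of $\bigcup J_E$ with $j>\eta^4m_2$ contain at most

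$$\sum_E|J_E|\,q_{\dim E}\le m_2\sum_k\pi_kq_k$$

spikes. The corresponding rows contain at most $m_1\sum_k\pi_kq_k$ spikes.

All other spikes lie in a submatrix with at most $C\eta^4d$ rows and columns. Apply Lemma A.2 to the restriction of $Z/T$ to it, with $\kappa\le C\eta^2d$ and $Q(Z/T)\le Cd/\eta$. Together with (B.4), this bounds their number by $C\sqrt\eta\,d$, and (B.2) follows.

For (B.3), replace $p(v_j)$ in (B.5) by its projection on $E$, for each $j\in J_E$. On the inner rows, this changes the column by at most $2\delta\theta\sqrt{m_1}$ in Euclidean norm. It also gives each block $I_D\times J_E$ the form RC($\dim E$). The same operation on rows gives the form RC($\dim D$). Using on each block the version of smaller dimension, we obtain an array $X'$ on $\Omega$ with

$$\sum_\Omega(x'_{ij}-x_{ij})^2\le8\delta^2\theta^2m_1m_2.$$

After centering within the block $I_D\times J_E$, the two score matrices have smallest singular values at least $\sqrt{a_Dm_1}$ and $\sqrt{b_Em_2}$. The doubly centered restriction of $\bar X$ therefore has $l$th singular value at least $\theta\sigma_l\sqrt{a_Db_Em_1m_2}$. By the Eckart–Young theorem,

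$$\sum_\Omega(x'_{ij}-\bar x_{ij})^2\ge\theta^2m_1m_2\sum_{D,E}a_Db_E\,\Delta_{\dim D\wedge\dim E}.$$

Now (B.3) follows from (B.9), its analogue for rows, and the triangle inequality.

Finally, without the second condition of (B.1), run the proof of (B.2) with $p\equiv0$ and $R=1$. Every flat $E(y)$ then has dimension zero, so $\pi_0=1$. □

We can now prove Theorem 3.2. If $\ell(X)\ge-BdL$, then $\Psi_L\le CdL$ by (A.3). For $T=\eta L$ and large $d$, Lemma A.3 therefore gives

$$\ell(X)\le\int_T^LY(Z>t)\,dt-\Psi_T+C\sqrt\eta\,dL. \tag{B.10}$$

In particular, $\ell(X)\le L\,Y(Z>T)+C\sqrt\eta\,dL$. If $\bar K=0$, the last statement of Proposition B.4 yields $\ell_K\le(q_0+C\sqrt\eta)\,dL$ w.h.p.

Let $\bar K\ge1$. Then $\Psi_L=o(N)$, so $\#\{|Z|>1\}=o(m_1m_2)$, and (B.1) holds with $B'=\gamma+1$ for any fixed $\delta$. Take $\delta=c_0^2\eta^4$. Since $Z$ is bounded on $\Omega$, we have $\sum_\Omega z_{ij}^2\le C\Psi_L/\mu=o(m_1m_2)$. By (B.3), $\sum_k\pi_k\Delta_k\le C\eta$, so $\pi$ gives mass at most $C\eta$ to $\{k<\bar K\}$.

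If $K<\bar K$, this is impossible for small $\eta$. Hence $\ell_K\le-BdL$ w.h.p., for every $B$. If $K\ge\bar K$, then (B.2) and (B.10) give $\ell_K\le(q_{\bar K}+C\sqrt\eta)\,dL$ w.h.p.

Letting $\eta\to0$ proves the upper bound in (3.1). The lower bound is Lemma B.1 with $X_0=\bar X$. □

## C Proof of Theorem 3.3

Since $k\le K-2q_k$ and $\Delta_k$ is nonincreasing,

$$\Phi:=\max_{0\le k\le K}(2q_k-\lambda\Delta_k)=\max_qF(q)-\lambda\Delta_0.$$

Let $X_0$ be obtained from $\bar X$ by keeping the first $k$ terms in H 3. Then $\ell(X_0)$ has mean $-(1+o(1))N\theta^2\Delta_k/2$ and variance $O(dL)$. Lemma B.1 gives $2\ell_K\ge(\Phi-o_P(1))\,dL$. In particular, $X=\hat X_K$ satisfies the first condition of (B.1) w.h.p., for a constant $B$.

Take $\delta=\eta^4$ and note that $c_0=1$. Whenever $H(X)\le CN\theta^2$, Markov's inequality shows that the second condition of (B.1) holds with $B'$ a large multiple of $1/\delta$. If $\lambda>0$, this bound on $H(X)$ follows from (A.3), and we take $\pi$ and $\Omega$ from Proposition B.4. If $\lambda=0$, we take $\pi_0=1$ and $\Omega=\emptyset$.

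Split $H(X)/(dL)=H_{\rm in}+H_{\rm out}$ into the contributions of $\Omega$ and its complement. Put $\mathcal I=(dL)^{-1}\int_T^LY(Z>t)\,dt$, where $T=\eta L$.

On $\Omega$ we have $z_{ij}=o(1)$, so $2\psi_T(z_{ij})$ and $4(e^{z_{ij}/2}-1)^2$ both equal $(1+o(1))z_{ij}^2$. Outside $\Omega$ we use the first bound of (A.1). With $\epsilon=C\sqrt\eta$, inequalities (B.10), (B.2) and (B.3) then give, w.h.p.,

$$\begin{gathered}\Phi-\epsilon\le\frac{2\ell(X)}{dL}\le2\mathcal I-H_{\rm in}-\tfrac12H_{\rm out}+\epsilon,\\ \mathcal I\le\frac{Y(Z>T)}d\le\sum_k\pi_kq_k+\epsilon,\qquad H_{\rm in}\ge\lambda\sum_k\pi_k\Delta_k-\epsilon.\end{gathered} \tag{C.1}$$

Now $\sum_k\pi_k(2q_k-\lambda\Delta_k)\le\Phi$ and $\eta$ is arbitrary, so $2\ell_K/(dL)\to\Phi$. For $K=0$ this limit is $-\lambda\Delta_0$. Subtracting proves (i).

It also follows that every inequality in (C.1) is tight up to $O(\epsilon)$, that $H_{\rm out}=O(\epsilon)$, and that $\pi$ gives mass $1-O(\epsilon)$ to the indices $k$ attaining $\Phi$. For such an index $F(q_k)=\max F$. Under the assumption of (ii), this forces $q_k=q^*$ and $\lambda\Delta_k=\lambda\Delta_{K-2q^*}$. Hence $H(X)/(dL)=\lambda\Delta_{K-2q^*}+O(\epsilon)$, which gives the first limit in (3.2).

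Moreover, $\mathcal I$ and $Y(Z>T)/d$ both equal $q^*+O(\epsilon)$. For $\eta<a$ we have $Y(Z>aL)\le Y(Z>T)$ and

$$d\,\mathcal I\le a\,Y(Z>T)+(1-a)\,Y(Z>aL).$$

These give the second limit.

For (iii), there is nothing to prove on the event $H(X)>N\theta^2\Delta_0$. On its complement both conditions of (B.1) hold, so we may use the pair $(\pi,\Omega)$ from the full proposition. With $\lambda=0$, (C.1) gives $\sum_k\pi_kq_k\ge q_0-O(\epsilon)$. Thus $\pi$ gives mass $1-O(\epsilon)$ to $\{k\le K\bmod2\}$, and (B.3) yields the claim. □

## D Proof of Corollary 3.4

The upper bound follows from Theorem 3.1(i), since $1/d\le dL/N$.

For the lower bound, it suffices to consider subsequences along which $dL/N$ either tends to zero or is bounded away from zero. We apply Theorem 3.3 with $\bar K=K$, all $\sigma_l=1$, $\xi_{il}=\sqrt2\cos(2\pi li/m_1)$ and $\zeta_{jl}=\sqrt2\cos(2\pi lj/m_2)$.

If $dL/N\to0$, take $\theta^2=dL/(2N)$. Then $F(q)=q+K/2$, so part (ii) gives $H(\hat X_K)/(dL)\to\lfloor K/2\rfloor\ge1$.

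If $dL/N$ is bounded away from zero, suppose that $\mathcal R_K\to0$ along a subsequence. Choose $\theta\to0$ with $\theta^2/\mathcal R_K\to\infty$. Then $\lambda=0$, and part (iii) gives $H(\hat X_K)/N\ge\theta^2$ w.h.p. So $\mathcal R_K\ge\theta^2/2$ eventually, a contradiction.

Finally, $N/d\asymp\mu d$ and $L=\log d-\log(\mu d)$. Hence $N/(dL)\to\infty$ if and only if $N/(d\log d)\to\infty$. □

## References

Alon, N., P. Frankl, and V. Rödl (1985). Geometrical realization of set systems and probabilistic communication complexity. In *26th Symposium on Foundations of Computer Science*, pp. 277–280.

Awerbuch, B. and R. Kleinberg (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* 74, 97–114.

Bandeira, A. S. and R. van Handel (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability* 44, 2479–2506.

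Birgé, L. and P. Massart (2007). Minimal penalties for Gaussian model selection. *Probability Theory and Related Fields* 138, 33–73.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique* 334, 495–500.

Cao, Y. and Y. Xie (2016). Poisson matrix recovery and completion. *IEEE Transactions on Signal Processing* 64(6).

Chanpuriya, S., C. Musco, K. Sotiropoulos, and C. E. Tsourakakis (2020). Node embeddings and exact low-rank representations of complex networks. *arXiv:2006.05592*.

Chen, Y. and X. Li (2022). Determining the number of factors in high-dimensional generalized latent factor models. *Biometrika* 109, 769–782.

Clarkson, K. L. and P. W. Shor (1989). Applications of random sampling in computational geometry, II. *Discrete and Computational Geometry* 4, 387–421.

Collins, M., S. Dasgupta, and R. Schapire (2001). A generalization of principal component analysis to the exponential family. In *Advances in Neural Information Processing Systems*.

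Fienberg, S. E. and A. Rinaldo (2012). Maximum likelihood estimation in log-linear models. *Annals of Statistics* 40, 996–1023.

Goodman, L. A. (1985). The analysis of cross-classified data having ordered and/or unordered categories. *Annals of Statistics* 13, 10–69.

Haberman, S. J. (1981). Tests for independence in two-way contingency tables based on canonical correlation and on linear-by-linear interaction. *Annals of Statistics* 9, 1178–1186.

Haussler, D. and E. Welzl (1987). ε-nets and simplex range queries. *Discrete and Computational Geometry* 2, 127–151.

Huang, C. and Y. Gu (2026). From good starts to optimal inference: generalized latent factor models with missing data. *arXiv:2609.11740*.

Matoušek, J. (2002). *Lectures on Discrete Geometry*. Springer.

McMullen, P. (1970). The maximum numbers of faces of a convex polytope. *Mathematika* 17, 179–184.

Robin, G., J. Josse, É. Moulines, and S. Sardy (2017). Low-rank interaction log-linear model for contingency table analysis. Preprint; see also *arXiv:1703.02296*.

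Sur, P., Y. Chen, and E. J. Candès (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. *Probability Theory and Related Fields* 175, 487–558.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, F. (2022). Maximum likelihood estimation and inference for high dimensional generalized factor models with application to factor-augmented regressions. *Journal of Econometrics* 229, 180–200.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society* 133, 167–178.

Zucchet, N., H. D. Lee, and S. Linderman (2026). Language models suffer from a curse of ambiguity. *arXiv:2608.15448*.
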